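# Bias Reversal in the Meta-analysis of High-dimensional Logistic Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-effect meta-analysis combines $K$ regression fits by multiplying their normal confidence densities. We derive its limiting distribution for logistic regression with Gaussian covariates when the dimension $p$ is proportional to the size of each sub-dataset. Here $K$ may be fixed or diverge at any rate. Maximum likelihood inflates coefficients in this regime, but the combined estimator can shrink them. With $N$ observations in total, it scales the truth by $1+(2-K)bp/N$ to first order, for an explicit $b>0$. Its Wald statistic is scaled by $1+(4-3K)bp/N$. Thus a split into two parts, equal or not, removes the leading bias of the centralized estimator, and further splitting reverses it. Near the separation threshold the local estimates diverge, yet their combination has bounded variance and underestimates the signal. With many sub-datasets it recovers less than a fifth of it. One extra number from each sub-dataset restores valid simultaneous inference.

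## 1. Introduction

We study logistic regression when $N$ observations are stored in $K$ sub-datasets and only summaries are exchanged. Tang, Zhou and Song [20] combine the summaries by multiplying normal confidence densities built from bias-corrected lasso fits. Without the penalty, their estimator is classical inverse-variance meta-analysis. They motivate the penalty by simulations in which meta-analysis deteriorates as $p$ becomes a sizable fraction of the local sample size, and they attribute this to numerical instability.

Their tables contain something that instability does not explain. With $K=25$, meta-analysis covers the nonzero coefficients only 36% of the time. Yet it covers the zero coefficients almost always, and estimates them *more* accurately than the centralized maximum likelihood estimator (MLE). This raises a question: when each local MLE exists but is biased by high dimensionality, what does the product of the confidence densities estimate?

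For fixed $p$ and fixed or slowly growing $K$, meta-analysis is equivalent to the centralized MLE [12–14]. Estimated weights are known to introduce bias [6], and recent work determines how many estimates can be combined despite it [8, 9]. The theory in [20] allows $p$ to grow, but only as a power below one of the local sample size.

When $p$ is proportional to the sample size, Sur and Candès [18] and Zhao, Sur and Candès [22] found the distribution of a single logistic MLE, which is centered at an inflated multiple of the truth. Distributed estimation in this regime has been analyzed with scalar weights, by Rosenblatt and Nadler [16] and Dobriban and Sheng [7]. A scalar-weighted average retains the local inflation. Information weighting is harder to analyze because each weight is a large random matrix that depends on the estimate it multiplies. The limiting spectrum of such a matrix is known [1], but the spectrum does not determine the combined estimator.

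We make three contributions. We obtain the exact limiting distribution of the combined estimator, which to our knowledge is new. We determine the direction and size of its errors at both ends of the range of dimensions. We also give a corrected confidence region. No sparsity is assumed, and the covariance of the covariates is arbitrary and unknown.

Section 2 treats one sub-dataset and Section 3 treats the combination. Section 4 compares the theory with the simulations of [20], and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Logistic Regressions for Sub-datasets

### 2.1. Model and confidence densities

Let $\mu(x)=1/(1+e^{-x})$ and $v=\mu'$. Sub-dataset $k$ has size $n_k$, MLE $\hat\beta_k$, and information matrix $A_k=\sum_i v(x_i^T\hat\beta_k)x_ix_i^T$. Its confidence density is proportional to $\exp\{-(\beta-\hat\beta_k)^TA_k(\beta-\hat\beta_k)/2\}$. If the MLE does not exist, we set $A_k=0$ and $\hat\beta_k=0$.

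We let $p\to\infty$ under (C1) and one of (C2) and (C3).

**(C1)** The observations are independent, $x_i\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and $\Pr(y_i=1\mid x_i)=\mu(x_i^T\beta_0)$. The signal strength $\gamma^2=\beta_0^T\Sigma\beta_0>0$ is fixed.

**(C2)** $K$ is fixed and $p/n_k\to\kappa_k\in(0,\kappa_*)$. We write $\kappa=\lim p/N$ and $\pi_k=\lim n_k/N=\kappa/\kappa_k$.

**(C3)** $K\to\infty$ at any rate, all $n_k$ equal $n$, and $p/n\to\kappa_0\in(0,\kappa_*)$.

To define $\kappa_*$, let $t$ have density $2\mu(t)$ times the $\mathcal N(0,\gamma^2)$ density, and let $Z\sim\mathcal N(0,1)$ be independent of $t$. With $x_-=\max(-x,0)$,
$$\kappa_*=\min_a E(at+Z)_-^2\le 1/2 .$$
This is the separation threshold. The MLE exists with probability tending to one below it and to zero above it [5].

All our estimators are equivariant under linear changes of coordinates. After multiplying $x_i$ by $2y_i-1$ and changing coordinates, the design is $[\mathbf t/\gamma,G]$. The entries of $\mathbf t$ are independent copies of $t$, and $G$ is an independent standard Gaussian matrix with $d=p-1$ columns. We write a parameter as $(\gamma a,u)$, so the truth is $a=1$, $u=0$. Its margins are $\mathbf m=a\mathbf t+Gu$, its residuals are $\mathbf r=\mu(-\mathbf m)$, and its weights are $W=\operatorname{diag}v(\mathbf m)$.

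### 2.2. Large sample properties

Given $(\alpha,\sigma,\lambda)$, define random variables $m,r,w,\zeta$ by
$$m=\alpha t+\sigma Z+\lambda r,\qquad r=\mu(-m),\qquad w=v(m),\qquad \zeta=m-\alpha t .$$
For $\kappa_0\in(0,\kappa_*)$, the Sur–Candès equations
$$E(tr)=0,\qquad E\frac{\lambda w}{1+\lambda w}=\kappa_0,\qquad \lambda^2Er^2=\kappa_0\sigma^2 \tag{1}$$
have a unique solution with $\sigma,\lambda>0$ [11, Theorem 2.7]. If $p/n_k\to\kappa_0$ and the signal strength tends to $\gamma^2$, the local MLE satisfies [22, Lemma 3.1]
$$(\hat a_k,\|\hat u_k\|)\overset p\to(\alpha,\sigma). \tag{2}$$
Thus $\alpha$ is the local inflation factor. From now on $\mathbf m,\mathbf r,W$ are evaluated at the local MLE. The first lemma is essentially known [1, 18], and we include a short proof.

**Lemma 1.** *Assume (C1) and $p/n_k\to\kappa_0\in(0,\kappa_*)$. For every continuous $f$ with $|f(t,m)|\le C(1+t^2)$, we have $n_k^{-1}\sum_if(t_i,m_i)\overset p\to Ef(t,m)$. In the coordinates above, there is $c>0$ such that $A_k\succeq cn_kI$ with probability tending to one.*

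The second lemma describes the dependence between the estimate and its weight matrix. Given the fit, the design is nearly Gaussian apart from one direction on each side.

**Lemma 2.** *Consider one sub-dataset with $n>p\ge3$ under (C1). Let $\mathcal F$ be generated by $\mathbf t$, the event that the MLE exists, and $(\hat a,\hat u,\mathbf m)$. On that event put*
$$e=\hat u/\|\hat u\|,\qquad \mathbf z=Ge=(\mathbf m-\hat a\mathbf t)/\|\hat u\|,\qquad P=I-\mathbf r\mathbf r^T/\|\mathbf r\|^2 .$$
*On an enlarged probability space there is a standard Gaussian matrix $\Gamma$, independent of $\mathcal F$, such that on this event*
$$E\big\{\|G-\mathbf ze^T-P\Gamma(I-ee^T)\|_F^2\mid\mathcal F\big\}\le4\log p .$$

The proof starts from the Kac–Rice formula, which was applied to empirical risks in [1, 15]. We show that the Hessian determinant in that formula changes the Gaussian law by only $O(\log p)$ in relative entropy.

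## 3. Combined Estimation and Inference

The product of the confidence densities is maximized at
$$\hat\beta_{meta}=A^{-1}\sum_kA_k\hat\beta_k,\qquad A=\sum_kA_k ,$$
and its reported covariance is $A^{-1}$. Three constants describe its behavior: a bias factor $\alpha_M$, an effective weight $\bar w$, and the ratio $\rho_M$ of true to reported variance.

Under (C2), let $(\alpha_k,\sigma_k,\lambda_k)$ solve (1) at $\kappa_k$, and let $E_k$ be the corresponding expectation. For $\ell>0$ put $\tilde w=w/(1+\ell w)$ and
$$\|f\|_k^2=E_k(\tilde wf^2)+\frac{\ell\,\{E_k(\tilde wrf)\}^2}{E_k\{r^2/(1+\ell w)\}}
=E_k(wf^2)-\min_{\nu\in\mathbb R}E_k\frac{\ell(wf-\nu r)^2}{1+\ell w}, \tag{3}$$
with inner product $\langle\cdot,\cdot\rangle_k$. For $a\in\mathbb R$ and $\theta\in\mathbb R^K$, define the strictly convex quadratic
$$Q(a,\theta,\ell)=\sum_k\Big\{\pi_k\|m-at-\theta_k\zeta\|_k^2+\theta_k^2\sigma_k^2\sum_{j\ne k}\pi_jE_j\tilde w\Big\}.$$
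Now let $\ell$ solve $\ell\sum_k\pi_kE_k\tilde w=\kappa$, and let $(\alpha_M,\theta)$ minimize $Q(\cdot,\cdot,\ell)$. Set
$$\bar w=\frac\kappa\ell,\qquad \rho_M=\frac1\ell\sum_k\theta_k^2\sigma_k^2-\frac{\partial_\ell Q(\alpha_M,\theta,\ell)}{\sum_k\pi_kE_k\{w/(1+\ell w)^2\}} . \tag{4}$$

**Theorem 1.** *Assume (C1) and (C2). Let $H$ be a deterministic $q\times p$ matrix of fixed rank $q$, and put $V=H\Sigma^{-1}H^T/(N\bar w)$.*

*(i) $(NV)^{-1/2}H(\hat\beta_{meta}-\alpha_M\beta_0)\overset p\to0$.*

*(ii) If $\|V^{-1/2}H\beta_0\|=O(1)$, then*
$$V^{-1/2}H(\hat\beta_{meta}-\alpha_M\beta_0)\overset d\to\mathcal N(0,\rho_MI_q),\qquad V^{-1/2}HA^{-1}H^TV^{-1/2}\overset p\to I_q .$$

Part (ii) covers zero contrasts and contrasts comparable to their standard errors, as in [22]. In particular, the Wald statistic for a true hypothesis $H\beta_0=0$ converges to $\rho_M\chi_q^2$. For $K=1$ we get $\alpha_M=\alpha$ and $\rho_M=\sigma^2/\lambda$, in agreement with [22].

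With many sub-datasets the constants are simpler.

**Theorem 2.** *Under (C1) and (C3), the conclusions of Theorem 1 hold with $\bar w=Ew$,*
$$\alpha_M=\frac{E(wmt)}{E(wt^2)},\qquad \rho_M=\frac1{Ew}\Big[\frac{\{E(wf\zeta)\}^2}{\kappa_0\sigma^2}+\min_\nu E(wf-\nu r)^2\Big],$$
*where $f=m-\alpha_Mt$.*

We next determine the direction of the errors. Put
$$v_0=Ev(t),\qquad v_2=E\{t^2v(t)\},\qquad b=\frac12\Big(\frac1{v_2}-\frac1{\gamma^2v_0}\Big),\qquad D=\frac{E\{v(t)^2\}}{v_0^2}.$$

**Theorem 3.** *We have $b>0$. Fix $\gamma$, $K$ and $\pi_1,\dots,\pi_K$, and let $\kappa\to0$. Then, up to $O(\kappa^2)$, the local factors are $\alpha_k=1+b\kappa_k$, while*
$$\alpha_M=1+(2-K)b\kappa,\qquad \rho_M=1+(4-3K)b\kappa,\qquad \frac{\rho_M}{\bar w\alpha_M^2}=\frac{1+D\kappa}{v_0}.$$
*For the constants of Theorem 2, these three quantities are $1-b\kappa_0$, $1-3b\kappa_0$ and $1/v_0$, up to $O(\kappa_0^2)$.*

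For small $\kappa$, therefore, the centralized MLE is inflated and its Wald test rejects too often. Any split into two parts cancels the leading bias, and any split into three or more reverses it. Every split makes the Wald test conservative. None of the first-order terms depends on the proportions $\pi_k$.

The reversal is strongest in contrast at the separation threshold. Below, $K=\infty$ refers to the constants of Theorem 2.

**Theorem 4.** *Fix $\gamma>0$ and $2\le K\le\infty$. Suppose all sub-datasets have the same ratio $\kappa_0$, and let $\kappa_0\uparrow\kappa_*$.*

*(i) The local constants $\alpha$ and $\sigma$ tend to infinity.*

*(ii) The true variance factor $\rho_M/\bar w$ has a finite limit, while $\bar w\to0$ and $\rho_M\to0$.*

*(iii) The bias factor $\alpha_M$ tends to a limit $\alpha_K^*(\gamma)\in(0,0.86)$.*

*(iv) For every $\gamma$ we have $\alpha_\infty^*(\gamma)<1/5$. As $\gamma\to0$, $\alpha_\infty^*(\gamma)\to(1-\log2)/2\approx0.153$.*

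Thus the combined estimator is stable up to the threshold, and it is the reported variance that diverges.

To correct the inference, let each sub-dataset also report the residual sum of squares $\mathrm{RSS}_k$ from the linear regression of $2y-1$ on its covariates. The use of a linear fit under Gaussian covariates goes back to Brillinger [4]. Let $\hat\gamma>0$ solve
$$[E\{Z\tanh(\hat\gamma Z/2)\}]^2=1-\sum_k\mathrm{RSS}_k\big/(N-Kp).$$
Compute $\hat\alpha_M$ and $\hat\rho_M$ from $\hat\gamma$ and the ratios $p/n_k$. These are defined with probability tending to one.

**Corollary 1.** *Assume (C1), either (C2) or (C3), and $\|V^{-1/2}H\beta_0\|=O(1)$. Then*
$$\hat\rho_M^{-1}(H\hat\beta_{meta}-\hat\alpha_MH\beta_0)^T(HA^{-1}H^T)^{-1}(H\hat\beta_{meta}-\hat\alpha_MH\beta_0)\overset d\to\chi_q^2 .$$

**Remark 1.** The estimator $\hat\beta_{meta}$ is the weighted least squares fit of the local margins $m_i$ on the design, with weights $v(m_i)$. A margin that overshoots in absolute value receives less weight than one that undershoots, and this opposes the local inflation. The same decay of $v$ causes the Hauck–Donner effect for Wald statistics [10].

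**Remark 2.** The last quantity in Theorem 3 is the variance factor of $\hat\beta_{meta}/\alpha_M$. It is free of $K$ to first order, so corrected meta-analysis matches the corrected centralized MLE up to a relative $O(\kappa^2)$. Applying the case $K=1$ to each sub-dataset shows that the corrected average $\sum_k\pi_k\hat\beta_k/\alpha_k$ has the larger factor $(1+KD\kappa)/v_0$.

## 4. Comparison with Published Simulations

We ran no new simulations. The logistic experiments of [20] have $N=50{,}000$, $p=300$, ten coefficients equal to $0.3$, and equicorrelated Gaussian covariates. The table gives the coverage of nominal 95% intervals for zero coefficients. Predictions use the first-order formula for $\rho_M$, with $b$ evaluated by quadrature. Reported values are from the supplement of [20].

| Correlation | $\gamma^2$ | $b$ | $K=10$, predicted | $K=10$, reported | $K=25$, predicted | $K=25$, reported |
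|---|---|---|---|---|---|---|
| 0 | 0.90 | 1.04 | 0.968 | 0.97 | 0.991 | 0.99 |
| 0.3 | 3.33 | 1.20 | 0.970 | 0.97 | 0.995 | 0.99 |
| 0.5 | 4.95 | 1.30 | 0.972 | 0.97 | 0.997 | 0.99 |
| 0.8 | 7.38 | 1.43 | 0.974 | 0.97 | 0.998 | 1.00 |

For correlation $0.8$ and $K=25$, Theorem 3 gives $\alpha_M\approx0.80$. This predicts a bias of size $0.06$ in the nonzero coefficients, against the reported $0.07$. For the zero coefficients it predicts $0.63$ times the centralized mean squared error, against the reported $0.05/0.08$. Shrinkage therefore accounts for the apparent gain over the centralized MLE. The runs with $K=100$ have $p/n_k=0.6>\kappa_*$ and lie outside our theory.

## 5. Discussion

Information weighting changes the sign of the high-dimensional bias of logistic regression. Below the separation threshold, the resulting errors in inference are described by two estimable scalars.

The limiting distribution holds for all ratios below $\kappa_*$, but we have proved the sign of the bias only for small ratios and near the threshold. We expect $\alpha_M<1$ throughout when $K\ge3$, and we leave this open. The proofs require centered Gaussian covariates with a common covariance and no intercept. They do not cover a positive lasso penalty, which destroys the rotational symmetry.

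## Appendix: Proofs

### Proof of Lemma 1

Write $n=n_k$, and first take $f$ smooth with compact support. For small $|\epsilon|$, the loss $\varphi_\epsilon(t,m)=\log(1+e^{-m})+\epsilon f(t,m)$ is convex in $m$. Its conjugate $\varphi_\epsilon^*(t,\cdot)$ is continuous on its domain $[-1,0]$. The average loss $R_\epsilon(a,u)$ therefore satisfies
$$nR_\epsilon(\alpha,u)=\max_{y\in[-1,0]^n}\Big\{y^TGu+\alpha y^T\mathbf t-\sum_i\varphi_\epsilon^*(t_i,y_i)\Big\}.$$

The Gaussian min–max theorem [21] compares the minimum of this expression with the one in which $y^TGu$ is replaced by $\|u\|y^T\mathbf Z+\|y\|h^Tu$. Here $\mathbf Z$ and $h$ are independent standard Gaussian vectors. High-probability lower bounds transfer for compact sets of $u$, and upper bounds transfer for compact convex sets.

On the sphere $\|u\|=\sigma$, the comparison value is
$$\Phi_\epsilon=n^{-1}\max_y\Big\{y^T(\alpha\mathbf t+\sigma\mathbf Z)-\sigma\|y\|\|h\|-\sum_i\varphi^*_\epsilon(t_i,y_i)\Big\}.$$
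On the ball $\|u\|\le\sigma$ it is at most $\Phi_\epsilon$. Since $\sigma\|y\|\|h\|\le\lambda\|y\|^2/2+\sigma^2\|h\|^2/(2\lambda)$, we have $\Phi_\epsilon\ge\Lambda(\epsilon)-o_p(1)$, where
$$\Lambda(\epsilon)=E\min_x\Big\{\varphi_\epsilon(t,x)+\frac{(x-\alpha t-\sigma Z)^2}{2\lambda}\Big\}-\frac{\kappa_0\sigma^2}{2\lambda}.$$
At $\epsilon=0$ the inner minimizer is $m$. Hence $\Lambda'(0)=Ef(t,m)$, and (1) gives $\Lambda(0)=E\varphi_0(t,m)$.

Let $\mathbf r'$ have entries $r(t_i,Z_i)$, and put $\delta=\sigma\|h\|\mathbf r'/\|\mathbf r'\|$. Then $-\sigma\|y\|\|h\|\le y^T\delta$, and $\delta=\{\lambda+o_p(1)\}\mathbf r'$ by (1). Thus $\Phi_0\le\Lambda(0)+o_p(1)$.

The MLE minimizes $R_0$, so $R_0(\hat a_k,\hat u_k)\le\Lambda(0)+o_p(1)$. By (2) and Lipschitz continuity, $R_\epsilon(\hat a_k,\hat u_k)\ge\Lambda(\epsilon)-o_p(1)$. Subtracting,
$$\epsilon\, n^{-1}\sum_if(t_i,m_i)\ge\Lambda(\epsilon)-\Lambda(0)-o_p(1).$$
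Letting $\epsilon\to0$ from both sides proves weak convergence of the empirical law. Uniform integrability of the $t_i^2$ extends this to the stated class of $f$.

For the second claim, note that row signs do not affect Gram matrices. A standard Gaussian $n'\times p$ matrix has least singular value at least $\sqrt{n'}-\sqrt p-x$ with probability at least $1-e^{-x^2/2}$. By a union bound, for a small fixed $\eta>0$, with probability tending to one every set of at least $(1-\eta)n$ rows has Gram matrix $\succeq c'nI$. By (2), $\|\mathbf m\|^2\le Cn$ with probability tending to one. At least $(1-\eta)n$ rows then have weight at least $v(\sqrt{C/\eta})$. ∎

### Proof of Lemma 2

Condition on $\mathbf t\ne0$ and put $X=[\mathbf t,G]$. The event $\hat u=0$ has probability zero, since on it $\mathbf r$ is a function of $\mathbf t$ and $G^T\mathbf r=0$.

For a general parameter $\vartheta=(a,u)$ with $u\ne0$, put $e=u/\|u\|$ and write $G=\mathbf ze^T+F$ with $Fe=0$. The residuals depend on $G$ only through $\mathbf z$. In orthonormal coordinates the score is
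$$S(\vartheta,G)=(\mathbf t^T\mathbf r,\ \mathbf z^T\mathbf r,\ F^T\mathbf r).$$

The map $G\mapsto S$ is a submersion on $\{S=0\}$. To see this, note that the last component is linear in $F$ and onto $e^\perp$. The first two have $\mathbf z$-gradients $-\|u\|W\mathbf t$ and $\mathbf r-\|u\|W\mathbf z$. If these were dependent, then $W^{-1}\mathbf r\in\operatorname{span}(\mathbf t,\mathbf z)$. This would give $\mathbf r^TW^{-1}\mathbf r=0$, which is impossible.

Apply the coarea formula to the two projections of the manifold $\{(\vartheta,G):S=0\}$. For measurable $\psi\ge0$, this gives the Kac–Rice identity
$$E\{\psi(\hat\vartheta,G);\ \text{MLE exists}\}=\int d\vartheta\int\psi(\vartheta,G)\det(X^TWX)\,\phi(G)\,\delta(S)\,dG .$$
Here $\phi$ is the Gaussian density, and $\delta(S)\,dG$ is surface measure on the level set divided by the normal Jacobian.

Because $S$ is triangular in $(\mathbf z,F)$, this measure factors. Its $F$-part is $\|\mathbf r\|^{-(d-1)}$ times Lebesgue measure on $\mathcal L=\{F:Fe=0,\ F^T\mathbf r=0\}$. So, given $\mathcal F$, the matrix $F$ has a density $\Delta\propto\det(X^TWX)$ relative to the standard Gaussian law on $\mathcal L$.

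Take the Schur complement of the columns $\mathbf t,\mathbf z$. Then $\Delta\propto\det(F_1^TBF_1)$, where $F_1$ is the $(n-1)\times(p-2)$ coordinate matrix of $F$ and $B\succeq0$ is $\mathcal F$-measurable. We may choose the coordinates so that $B$ is diagonal. By the Cauchy–Binet formula, $\Delta$ is then a nonnegative combination of squared minors of $F_1$ of order $p-2$.

Under the Gaussian law, each squared minor is distributed as a product of independent variables $\chi_1^2,\dots,\chi_{p-2}^2$. Its second moment is therefore $p(p-1)/2$ times its squared mean. Minkowski's inequality gives $E\Delta^2\le p^2$, and Jensen's inequality gives $E(\Delta\log\Delta)\le2\log p$.

Talagrand's inequality [19] bounds the squared Wasserstein distance to a standard Gaussian law by twice the relative entropy. This couples $F$, with mean squared error at most $4\log p$, to a conditionally standard Gaussian element of $\mathcal L$. Adding an independent standard Gaussian element of $\mathcal L^\perp$ produces $\Gamma$. ∎

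### Proof of Theorem 1

Work in the coordinates of Section 2.1, and let $(\hat a,\hat u)$ now denote the combined estimator. It suffices to prove
$$\hat a\overset p\to\alpha_M,\qquad \frac{N\bar w}p\|\hat u\|^2\overset p\to\rho_M,\qquad \frac Np\operatorname{tr}A^{-1}\overset p\to\frac1{\bar w},\qquad \|NA^{-1}\|=O_p(1). \tag{5}$$
Indeed, $V^{-1/2}H$ becomes $(N\bar w)^{1/2}[h,H_1]$, where $[h,H_1]$ has orthonormal rows. Thus
$$V^{-1/2}H(\hat\beta_{meta}-\alpha_M\beta_0)=(N\bar w)^{1/2}\{\gamma h(\hat a-\alpha_M)+H_1\hat u\}.$$
The laws of $\hat u$ and $A$ are invariant under rotations of $u$. This gives (i). It also gives (ii), where $\|h\|=O(N^{-1/2})$.

Stack the sub-datasets and define, for $\tau\ge0$,
$$M_N(\tau)=\min_{a,u}\big\{N^{-1}\|W^{1/2}(\mathbf m-a\mathbf t-Gu)\|^2+\tau\|u\|^2\big\}.$$
The minimizer at $\tau=0$ is $(\hat a,\hat u)$. Lemma 1 gives the last claim of (5). Also, $wm^2$ is bounded and the design has norm $O_p(\sqrt N)$. Two facts follow. The minimizer is Lipschitz in $\tau\ge0$ with an $O_p(1)$ constant. Changing $G$ by $o_p(\sqrt N)$ in operator norm changes the minimum, the minimizer and $\operatorname{tr}A^{-1}$ by $o_p(1)$.

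*Step 1: replacing the design.* Apply Lemma 2 to each sub-dataset. The directions $e_k$ are independent and uniform, so orthonormalizing them changes $G$ by $o_p(\sqrt N)$. Take them as the first $K$ basis vectors.

We may then assume $G=[c_1,\dots,c_K,P\Gamma]$, where $P=\operatorname{diag}(P_1,\dots,P_K)$ and $\Gamma$ is standard Gaussian. The column $c_k$ equals $\mathbf z_k$ on block $k$ and is standard Gaussian elsewhere. Dropping the projections from these $K$ columns costs only $O_p(1)$. All the Gaussian entries are independent of one another and of the local fits.

*Step 2: minimizing over the last $d-K$ coordinates.* We use the following deterministic equivalent [17, Theorem 1]. Let $Y=T\Gamma$ have $N$ rows and $d'\asymp N$ columns, with $T$ deterministic of bounded norm, and put $C=TT^T$. For $\tau>0$, let $\ell>0$ solve
$$\tau\ell+N^{-1}\operatorname{tr}\{\ell C(I+\ell C)^{-1}\}=d'/N .$$
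Then, for deterministic $f$ with $\|f\|^2=O(N)$,
$$\min_u\{N^{-1}\|f-Yu\|^2+\tau\|u\|^2\}=N^{-1}f^T(I+\ell C)^{-1}f+o_p(1),$$
and $\operatorname{tr}(Y^TY+N\tau I)^{-1}=\ell+o_p(1)$.

Condition on everything except $\Gamma$, and take
$$T=W^{1/2}P,\qquad f=W^{1/2}\Big(\mathbf m-a\mathbf t-\sum_k\theta_k\|\hat u_k\|c_k\Big).$$
On each block, $C=W-W^{1/2}\mathbf r\mathbf r^TW^{1/2}/\|\mathbf r\|^2$. By Lemma 1, $\ell$ converges to the solution $\ell(\tau)$ of
$$\tau\ell+\ell\sum_k\pi_kE_k\tilde w=\kappa .$$

The Sherman–Morrison formula turns $f^T(I+\ell C)^{-1}f$, block by block, into the empirical version of the first expression in (3). On block $k$, the Gaussian columns $c_j$ contribute $\pi_kE_k\tilde w\sum_{j\ne k}\theta_j^2\sigma_j^2$ in the limit, and their cross terms vanish. The partially minimized objective thus converges to
$$Q(a,\theta,\ell(\tau))+\tau\sum_k\theta_k^2\sigma_k^2 .$$
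It is a quadratic in $K+1$ variables with a strictly convex limit, so its minimum and minimizer converge. Call the limiting minimum $M(\tau)$.

*Step 3: removing the ridge.* Lipschitz continuity in $\tau$ gives $\hat a\overset p\to\alpha_M$. Since $M_N'(\tau)$ is the squared norm of the minimizing $u$, it also gives
$$\|\hat u\|^2=\{M_N(2\tau)-M_N(\tau)\}/\tau+\tau O_p(1).$$
Hence
$$\|\hat u\|^2\overset p\to M'(0)=\sum_k\theta_k^2\sigma_k^2+\ell'(0)\,\partial_\ell Q=\ell\rho_M,$$
because $\ell'(0)=-\ell/\sum_k\pi_kE_k\{w/(1+\ell w)^2\}$.

Finally, $Y^TY$ is obtained from $A$ by deleting $K+1$ rows and columns. Eigenvalue interlacing and $\tau\downarrow0$ give $\operatorname{tr}A^{-1}\overset p\to\ell$. Since $\bar w=\kappa/\ell$, this proves (5). ∎

### Proof of Theorem 2

We again prove (5). Set $W_k=0$ when the local MLE does not exist. Put $\mathbf f_k=\mathbf m_k-\alpha_M\mathbf t_k$ and
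$$B_k=\frac{G_k^TW_kG_k}n,\quad \xi_k=\frac{G_k^TW_k\mathbf f_k}n,\quad c_k=\frac{G_k^TW_k\mathbf t_k}n,\quad s_k=\frac{\mathbf t_k^TW_k\mathbf f_k}n,\quad j_k=\frac{\mathbf t_k^TW_k\mathbf t_k}n .$$
Since $w$ and $wm$ are bounded, the norms of these quantities have bounded moments of every order. With bars denoting averages over $k$, the normal equations are
$$\bar j(\hat a-\alpha_M)+\bar c^T\hat u=\bar s,\qquad \bar c(\hat a-\alpha_M)+\bar B\hat u=\bar\xi .$$
Lemma 1 and uniform integrability give $\bar s\to0$, $\bar j\to E(wt^2)$ and $d^{-1}\operatorname{tr}\bar B\to Ew$ in $L^1$.

Given their spectra, the $B_k$ are independent and rotationally invariant. Fix a unit vector $x$. By concentration on the sphere, $x^T\bar Bx$ is sub-Gaussian about $d^{-1}\operatorname{tr}\bar B$ with variance proxy $C\sum_k\|B_k\|^2/(K^2d)$. A union bound over a $1/4$-net of $9^d$ points gives $\|\bar B-(Ew)I\|\overset p\to0$.

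The $\xi_k$ and $c_k$ are spherically symmetric, so $\|\bar\xi\|$ and $\|\bar c\|$ are $O_p(K^{-1/2})$. This proves the claims about $A$ in (5). The normal equations then give $\hat a\overset p\to\alpha_M$ and $\hat u=\bar\xi/Ew+o_p(K^{-1/2})$.

The cross terms in $K\|\bar\xi\|^2$ have total second moment $O(1/d)$. For the diagonal terms, Lemmas 1 and 2 give
$$\|\xi_k\|^2=\frac{(\mathbf z_k^TW_k\mathbf f_k)^2+d\,\|P_kW_k\mathbf f_k\|^2}{n^2}+o_p(1)\to\kappa_0\rho_MEw,$$
and the convergence holds in $L^1$. Thus $K\|\hat u\|^2\overset p\to\kappa_0\rho_M/Ew$, which completes (5). ∎

### Proof of Theorem 3

Write $v=v(t)$, $r_0=\mu(-t)$, $U=Ev^2$ and $B=-E(tv')>0$. For even $f$, $Ef(t)=Ef(\gamma Z)$. For all $f$, $E\{f(t)r_0\}=2E\{(fv)(\gamma Z)\}$. In particular, the latter vanishes for odd $f$, and $Er_0^2=v_0$ and $E(vr_0^2)=U$.

Gaussian integration by parts gives $B=v_0-v_2/\gamma^2$ and $Ev''=-B/\gamma^2$. Hence
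$$b=\frac B{2v_0v_2}>0,\qquad Ev''-\frac{B^2}{v_2}=-2bv_0^2 . \tag{6}$$

*One sub-dataset.* Eliminating the ratio from (1) leaves $E(tr)=0$ and $\lambda Er^2=\sigma^2E\{w/(1+\lambda w)\}$. These equations are smooth and even in $\sigma$. At $(\alpha,\lambda,\sigma)=(1,0,0)$, their Jacobian in $(\alpha,\lambda)$ is $\operatorname{diag}(-v_2,v_0)$. The implicit function theorem and uniqueness in (1) show that $s=\sigma_k^2$ and $\lambda_k$ both equal $\kappa_k/v_0+O(\kappa^2)$.

For the smooth functions $F$ used below,
$$EF(t,m)=E\big[F+F_m\{(\alpha_k-1)t+sr_0\}+\tfrac s2F_{mm}\big]+O(s^2),$$
with the right side evaluated at $m=t$. Taking $F=tr$, $w$ and $r^2$ and using (6) gives, up to $O(\kappa^2)$,
$$\alpha_k=1+b\kappa_k,\qquad E_kw=v_0(1-b\kappa_k),\qquad E_kr^2=v_0(1-D\kappa_k). \tag{7}$$
To the same order, $\ell=\kappa/v_0=\pi_k\sigma_k^2$ and $\bar w=v_0(1-Kb\kappa-D\kappa)$.

Next substitute $\zeta=\sigma_kZ+\lambda_kr$ in (3) and integrate by parts in $Z$. Since $E_k(\tilde wr\zeta)=O(\kappa)$, the second term of (3) falls within the remainders below. We obtain
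$$\langle t,t\rangle_k=v_2+O(\kappa),\qquad \langle t,\zeta\rangle_k=-sB+O(\kappa^2),$$
$$\langle\zeta,\zeta\rangle_k=sE_k\tilde w+s^2(Ev''-U)+O(\kappa^3).$$

*The bias.* With $f_k=(\alpha_k-\alpha_M)t+(1-\theta_k)\zeta$, the stationarity equations of $Q$ are
$$\sum_k\pi_k\langle f_k,t\rangle_k=0,\qquad \pi_k\sigma_k^{-2}\langle f_k,\zeta\rangle_k=\theta_k(\bar w-\pi_kE_k\tilde w).$$
At $\kappa=0$ this linear system is triangular and nonsingular. It gives $\alpha_M=1+O(\kappa)$ and $\theta_k=\pi_k+O(\kappa)$.

The remaining equalities hold up to $O(\kappa^2)$. Since $\sum_k\pi_k(1-\pi_k)\sigma_k^2=(K-1)\kappa/v_0$, the first equation gives
$$\sum_k\pi_k(\alpha_k-\alpha_M)=\frac B{v_2}\cdot\frac{(K-1)\kappa}{v_0}=2(K-1)b\kappa .$$
By (7), $\sum_k\pi_k\alpha_k=1+Kb\kappa$. Therefore $\alpha_M=1+(2-K)b\kappa$.

*The variance.* By (1), $\kappa_k/\lambda_k=E_k\tilde w-(1-\pi_k)\sigma_k^2U$. The second stationarity equation becomes
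$$\theta_k\bar w=\pi_k(\kappa_k/\lambda_k+d_k),\qquad d_k=(1-\pi_k)\sigma_k^2Ev''-(\alpha_k-\alpha_M)B .$$
By (6), $\sum_k\pi_kd_k=-2(K-1)bv_0\kappa$. Equation (1) also gives $\sigma_k^2(\kappa_k/\lambda_k)^2=\kappa_kE_kr^2$. Hence
$$\frac1\ell\sum_k\theta_k^2\sigma_k^2=\frac1{\bar w}\sum_k\pi_kE_kr^2\Big(1+\frac{2d_k}{v_0}\Big)=1+(4-3K)b\kappa-(K-1)D\kappa .$$
Moreover,
$$-\partial_\ell Q=U\sum_k\{\pi_k(1-\pi_k)^2+\pi_k^2(1-\pi_k)\}\sigma_k^2=(K-1)Dv_0\kappa .$$
Substituting in (4) gives $\rho_M=1+(4-3K)b\kappa$. The expansion of $\rho_M/(\bar w\alpha_M^2)$ follows.

For Theorem 2, the same expansions with $\ell=0$ give $\alpha-\alpha_M=2b\kappa_0$ and
$$\sigma^{-2}E(wf\zeta)=\kappa_0/\lambda-2bv_0\kappa_0,\qquad \min_\nu E(wf-\nu r)^2=Dv_0\kappa_0 .$$
Together with (7), these prove the last assertion. ∎

### Proof of Theorem 4

Let $a_*$ attain the minimum defining $\kappa_*$, and put $g=(a_*t+Z)_-$. Then $E(tg)=0$, and
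$$\kappa_*=Eg^2=-E(Zg)=\Pr(g>0).$$

*Step 1: $0<a_*<(2\pi)^{-1/2}$.* Let $R$ have the Rayleigh density $\varphi(x)=xe^{-x^2/2}$ on $x>0$, with mean $c_0=\sqrt{\pi/2}$. Then
$$E(g\mid t)=(2\pi)^{-1/2}e^{-a_*^2t^2/2}Ee^{-a_*tR}.$$
Pairing $t$ with $-t$, the equation $E(tg)=0$ says that $E\sinh\{t(1/2-a_*R)\}$ integrates to zero against a positive weight on $t>0$. This excludes $a_*\le0$.

To exclude $a_*\ge1/(2c_0)$, it suffices to show that $E\sinh\{u(R-c_0)\}>0$ for $u>0$. The function $\log\{\varphi(c_0+x)/\varphi(c_0-x)\}$ is convex on $[0,c_0)$ and vanishes at zero. Also, $\varphi(c_0+x)-\varphi(c_0-x)$ integrates to zero against $x$ on $x>0$. This difference therefore changes sign once, from negative to positive. Since $\sinh(ux)/x$ is increasing, the claim follows.

*Step 2: the local fit.* Put $L=\lambda/\sigma$ and $g_1=Lr$. By (1) and integration by parts,
$$E(tg_1)=0,\qquad Eg_1^2=\kappa_0,\qquad E(Zg_1)=-\kappa_0 .$$
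Since $g_1\ge0$ and $g\ge-(a_*t+Z)$, we have $E(g_1g)\ge\kappa_0$; a similar pairing appears in [11]. Hence $E(g_1-g)^2\le\kappa_*-\kappa_0\to0$. As $g_1\le L$ and $g$ is unbounded, $L\to\infty$.

Now $m=\log(L-g_1)-\log g_1=\alpha t+\sigma(Z+g_1)$. On $\{g>0\}$ this reads
$$\log L-\log g+o_p(1)=(\alpha-\sigma a_*)t+\sigma\,o_p(1).$$
If $\sigma$ were bounded along a subsequence, $\log g$ would be an affine function of $t$ on $\{g>0\}$. This is false, so $\sigma\to\infty$. Dividing by $\sigma$ gives $\alpha/\sigma\to a_*>0$, which proves (i).

*Step 3: the combined fit.* The variable $g_1$ is a 1-Lipschitz function of $(\alpha/\sigma)t+Z$ with bounded second moment. All its moments are therefore bounded. Put
$$\omega=Lw=g_1(1-g_1/L),\qquad z=\zeta/\sigma=Z+g_1,$$
$$y=\omega m-g_1\log L=\omega\{\log(1-g_1/L)-\log g_1\}-g_1^2L^{-1}\log L .$$
Then $(g_1,\omega,z,y)\to(g,g,Z+g,-g\log g)$ in every finite moment norm.

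Suppose $K<\infty$ and put $\ell_1=\ell/L$. It solves $E\{\ell_1\omega/(1+\ell_1\omega)\}=\kappa_0/K$. Since $\Pr(g>0)=\kappa_*$ and $K\ge2$, we get $\ell_1\to\ell_*\in(0,\infty)$. In particular $\bar w\to0$.

The function $LQ$ is $Q$ with $(w,r,\ell)$ replaced by $(\omega,g_1,\ell_1)$. We have $E(tg_1)=E(zg_1)=0$. So the second form of (3) shows that $LQ-E(\omega m^2)$ depends on $m$ only through $\omega m$ modulo multiples of $g_1$. We may therefore replace $\omega m$ by $y$.

By symmetry, all $\theta_k\sigma$ equal some $c$ at the minimum. As a quadratic in $(a,c)$, the coefficients of $LQ-E(\omega m^2)$ converge, and so do their $\ell_1$-derivatives. Since $Z+g=-a_*t$ on $\{g>0\}$, the limit is, up to a constant,
$$\|-\log g-(a-ca_*)t\|_*^2+(K-1)c^2E\tilde g .$$
Here $\tilde g=g/(1+\ell_*g)$, and $\|\cdot\|_*$ is (3) with $w=r=g$ and $\ell=\ell_*$. The unique minimizer is $c=0$ and
$$a=\alpha_K^*=\langle t,-\log g\rangle_*/\langle t,t\rangle_* .$$
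By (4),
$$\frac{\kappa\rho_M}{\bar w}=Kc^2-\frac{\ell_1\,\partial_{\ell_1}(LQ)}{E\{\omega/(1+\ell_1\omega)^2\}},$$
which has a finite limit.

For $K=\infty$, the same substitutions in Theorem 2 give $\bar w\to0$, a finite limit of $\rho_M/\bar w$, and the formula for $\alpha_K^*$ with $\ell_*=0$. This proves (ii) and the convergence in (iii).

*Step 4: bounds on the limit.* In the rest of the proof, $E_1$ and $E_2$ denote expectations after reweighting by $\tilde g$ and by $g\tilde g$. Since $g=\tilde g+\ell_*g\tilde g$ and $E(tg)=0$,
$$\frac{\langle t,-\log g\rangle_*}{E\tilde g}=\operatorname{cov}_1(t,-\log g)+E_1t\,(E_2\log g-E_1\log g),\qquad \frac{\langle t,t\rangle_*}{E\tilde g}\ge E_1t^2 . \tag{8}$$
Under $E_1$, the pair $(t,g)$ has a log-concave density proportional to
$$\mu(t)\,e^{-t^2/(2\gamma^2)}\,\tilde g\,e^{-(g+a_*t)^2/2},\qquad g>0 .$$
Its marginal and conditional densities are log-concave too [3].

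If $X>0$ has a log-concave density, then $k\mapsto EX^k/\Gamma(k+1)$ is log-concave for $k\ge0$ [2]. Differentiating, for the conditional and marginal laws of $g$, gives
$$\operatorname{var}_1(\log g\mid t)\le\pi^2/6,\qquad 0\le E_2\log g-E_1\log g\le1 .$$
The negative conditional log-density of $g$ has second derivative at least one, so $\operatorname{var}_1(g\mid t)\le1$ [3]. Thus $E_1(-\log g\mid t)$ has derivative $a_*\operatorname{cov}_1(g,\log g\mid t)\in(0,a_*\pi/\sqrt6\,]$. It follows that
$$0<\operatorname{cov}_1(t,-\log g)\le a_*\frac\pi{\sqrt6}E_1t^2 .$$

Given $g>0$, the law of $t$ is a symmetric law tilted by $e^{t(1/2-a_*g)}$. So $E(t\mid g)$ changes sign once, from positive to negative. Since $\tilde g/g$ is nonincreasing and $E(tg)=0$, we get $E_1t\ge0$.

For an upper bound, let $E_0=E_1(\cdot\mid t=0)$. Because $\tilde g$ is increasing, $E_0g\ge\sqrt{2/\pi}$. For $t>0$, the ratio of the marginal densities at $t$ and $-t$ is
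$$e^t\,\frac{E_0e^{-a_*tg}}{E_0e^{a_*tg}}\le e^{t(1-a_*\sqrt{2/\pi})},$$
by Jensen's inequality. Using $\tanh x\le x$ for $x\ge0$, we obtain $E_1t\le\frac12(1-a_*\sqrt{2/\pi})E_1t^2$. Now (8) and Step 1 give
$$0<\alpha_K^*\le\frac12+a_*\Big(\frac\pi{\sqrt6}-\frac1{\sqrt{2\pi}}\Big)<0.86 .$$

*Step 5: many sub-datasets.* For $K=\infty$ we have $\tilde g=g$ and $E_1t=0$. Integration by parts gives $\operatorname{cov}_1(g,g-1/g\mid t)=1$. Since $g-1/g-2\log g$ is increasing, $\operatorname{cov}_1(g,\log g\mid t)\le1/2$. Hence $\alpha_\infty^*\le a_*/2<1/5$.

As $\gamma\to0$, we have $Et=\gamma^2/2+o(\gamma^2)$ and $Et^2=\gamma^2$. For smooth $h$ whose derivatives grow at most polynomially, it follows that
$$E\{th(a_*t)\}=\gamma^2\{h(0)/2+a_*h'(0)\}+o(\gamma^2).$$
Applied to $E(tg)=0$, this gives $a_*\to1/(2ER)$. Applied to $\alpha_\infty^*=-E(tg\log g)/E(t^2g)$, it gives
$$\alpha_\infty^*\to\frac12\Big\{\frac{E(R\log R)}{ER}-E\log R\Big\}=\frac{1-\log2}2,$$
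where we used $ER^k=2^{k/2}\Gamma(1+k/2)$. ∎

### Proof of Corollary 1

In the signed coordinates, $\mathrm{RSS}_k$ is the squared distance from the vector of ones to the span of $[\mathbf t_k,G_k]$. It equals the squared distance to the span of $\mathbf t_k$ times an independent $\mathrm{Beta}\{(n_k-p)/2,d/2\}$ variable. Hence $\mathrm{RSS}_k/(n_k-p)\to1-(Et/\gamma)^2$ in $L^1$. The function $Et/\gamma=E\{Z\tanh(\gamma Z/2)\}$ is continuous and strictly increasing, so $\hat\gamma\overset p\to\gamma$.

Since (2) holds along every convergent sequence of ratios and signal strengths, a diagonal argument shows that $(\alpha,\sigma)$ is continuous in $(\kappa_0,\gamma)$. So is $\lambda$, by the last equation of (1), because $\lambda r$ is strictly increasing in $\lambda$. Therefore $\hat\alpha_M$ and $\hat\rho_M$ are consistent.

It remains to check that $\rho_M>0$. By (3), $-\partial_\ell\|f\|_k^2=E_k\{(wf-\nu r)^2/(1+\ell w)^2\}$ at the minimizing $\nu$. Thus, in either theorem, $\rho_M=0$ would force $w(m-\alpha_Mt)=\nu r$ almost surely. This is impossible because $(t,m)$ has a positive density on $\mathbb R^2$. The result follows from Theorems 1 and 2 and Slutsky's theorem. ∎

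## References

1. K. Asgari, A. Montanari, B. Saeed, Local minima of the empirical risk in high dimension: general theorems and convex examples, arXiv:2502.01953.
2. C. Borell, Complements of Lyapunov's inequality, *Math. Ann.* 205 (1973).
3. H. J. Brascamp, E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, *J. Funct. Anal.* 22 (1976).
4. D. R. Brillinger, A generalized linear model with "Gaussian" regressor variables, in *A Festschrift for Erich L. Lehmann* (1983).
5. E. J. Candès, P. Sur, The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression, *Ann. Statist.* 48 (2020).
6. J. Copas, C. Lozada-Can, The radial plot in meta-analysis: approximations and applications, *J. R. Stat. Soc. C* 58 (2009).
7. E. Dobriban, Y. Sheng, Distributed linear regression by averaging, *Ann. Statist.* 49 (2021).
8. J. Gu, S. X. Chen, Distributed statistical inference under heterogeneity, *J. Mach. Learn. Res.* 24 (2023).
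9. E. Guerre, Y. Wang, Aggregating many estimators using estimated weights, arXiv:2609.19415.
10. W. W. Hauck, A. Donner, Wald's test as applied to hypotheses in logit analysis, *J. Amer. Statist. Assoc.* 72 (1977).
11. T. Koriyama, P. C. Bellec, Phase transitions for the existence of unregularized M-estimators in single index models, *ICML* (2025), arXiv:2501.03163.
12. D. Y. Lin, D. Zeng, On the relative efficiency of using summary statistics versus individual-level data in meta-analysis, *Biometrika* 97 (2010).
13. N. Lin, R. Xi, Aggregated estimating equation estimation, *Stat. Interface* 4 (2011).
14. D. Liu, R. Y. Liu, M. Xie, Multivariate meta-analysis of heterogeneous studies using only summary statistics: efficiency and robustness, *J. Amer. Statist. Assoc.* 110 (2015).
15. A. Maillard, G. Ben Arous, G. Biroli, Landscape complexity for the empirical risk of generalized linear models, *Mathematical and Scientific Machine Learning* (2020).
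16. J. D. Rosenblatt, B. Nadler, On the optimality of averaging in distributed statistical learning, *Inf. Inference* 5 (2016).
17. F. Rubio, X. Mestre, Spectral convergence for a general class of random matrices, *Statist. Probab. Lett.* 81 (2011).
18. P. Sur, E. J. Candès, A modern maximum-likelihood theory for high-dimensional logistic regression, *Proc. Natl. Acad. Sci.* 116 (2019).
19. M. Talagrand, Transportation cost for Gaussian and other product measures, *Geom. Funct. Anal.* 6 (1996).
20. L. Tang, L. Zhou, P. X.-K. Song, Distributed simultaneous inference in generalized linear models via confidence distribution, *J. Multivariate Anal.* 176 (2020) 104567.
21. C. Thrampoulidis, S. Oymak, B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, *COLT* (2015).
22. Q. Zhao, P. Sur, E. J. Candès, The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance, *Bernoulli* 28 (2022), arXiv:2001.09351.
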